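# The value of time-series privileged information up to the interpolation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations made between a baseline and an outcome can improve a prediction model, even if they are available only during training. For latent linear-Gaussian systems, the LuPTS learner is known to be at least as good as least squares when there are more samples than features, and identical to it when the two numbers are equal. We ask what happens in between. We give a finite-sample formula for the risk gap, with a relative error that is uniform over the dynamics and the dimension. The gap depends on the system only through mean squared canonical correlations and residual variances. It approaches its supremum just before the two learners coincide. For densely sampled trajectories, we find the exact order and constant of the double-descent peak: privileged information lowers it by a logarithmic factor, however many time points are recorded. We extend the analysis to non-Gaussian and misspecified features, and determine when the variance advantage survives near the threshold.

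## 1 Introduction

Longitudinal studies often record many variables on few subjects. A model that predicts a final outcome from a baseline examination may then have almost as many features as training samples. Measurements from intermediate visits are *privileged information* (Vapnik and Vashist, 2009): they cannot be inputs to the model, but they may help to fit it.

Karlsson et al. (2022) introduced *learning using privileged time series* (LuPTS), which composes one-step regressions. They proved that in linear-Gaussian systems its risk is at most that of ordinary least squares (OLS). Jung and Johansson (2022) extended the method to latent systems and nonlinear features. They also found that LuPTS and OLS return the same predictor once the number $d$ of independent features reaches the sample size $m$. Their Figure 2 shows a double-descent peak between these regimes, and their experiments use up to $0.8m$ random features.

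Both papers express the gain as an expected conditional variance. This gives its sign but not its size. We therefore ask: *how does the benefit of privileged information behave as $d$ grows towards $m$, and can enough privileged time points remove the peak?*

**Contributions.** We compute the gap for Gaussian systems whenever $m-d$ exceeds a logarithmic term, and show that it approaches its supremum as $d/m\to1$ (Section 3.1). With $T$ time points on a fixed horizon, we show that the relative advantage is lost in a window $1-d/m\asymp1/(T\log T)$. Denser sampling reduces the risk by at most a factor asymptotic to $\log(m/(m-d))$ (Section 3.2). Finally, we show that the formula holds for non-Gaussian states, and give the corresponding threshold formula for misspecified features (Section 3.3).

## 2 Prediction and privileged information with many features

We observe $m$ independent copies of $(X_1,\dots,X_T,Y)$ and predict $Y\in\mathbb R$ from $X_1$. Both learners use a fixed representation $\hat\Phi$ with $d<m$ linearly independent features. Throughout,
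$$n=m-d,\qquad \alpha=d/m,\qquad \varepsilon=1-\alpha .$$

The learners depend only on the linear span of the features. We may therefore replace $\hat\Phi(X_t)$ by a whitened version $z_t\in\mathbb R^d$ with $\mathbb E z_tz_t^\top=I$. Let $\mathbf Z_t\in\mathbb R^{m\times d}$ be its data matrix, let $P_t=\mathbf Z_t\mathbf Z_t^\dagger$ project onto its columns, and put $Q_t=I-P_t$. The classical and privileged coefficients are
$$\hat\theta_{\rm C}=\mathbf Z_1^\dagger\mathbf Y,\qquad \hat\theta_{\rm P}=\mathbf Z_1^\dagger P_2\cdots P_T\mathbf Y .$$
The second is Algorithm 1 of Jung and Johansson (2022). We write $R(\theta)=\mathbb E(Y-\theta^\top z_1)^2$ for the risk, and $\overline R_{\rm C},\overline R_{\rm P}$ for its expectations over training sets.

Our results use the population quantities
$$C_{st}=\mathbb E z_sz_t^\top,\quad \rho_{st}=\tfrac1d\|C_{st}\|_F^2,\quad \theta_t=\mathbb E[z_tY],\quad e_t=Y-\theta_t^\top z_t,\quad V_t=\mathbb Ee_t^2 .$$
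Here $\rho_{st}\in[0,1]$ is the mean squared canonical correlation between times $s$ and $t$.

**Assumption 1 (Latent system with known representation).** The data satisfy
$$Z_{t+1}=A_t^\top Z_t+w_{t+1},\qquad X_t=\Psi(Z_t),\qquad Y=\beta^\top Z_T+w_Y .$$
The noise terms are centered Gaussian, with arbitrary covariances, and are independent of each other and of $Z_1$. Each $\mathbb EZ_tZ_t^\top$ is nonsingular. The representation satisfies $\hat\Phi(\Psi(z))=Bz$ for a matrix $B$ with independent columns.

Under Assumption 1, for $s\le t\le a$,
$$C_{sa}=C_{st}C_{ta},\qquad \rho_{sa}\le\min(\rho_{st},\rho_{ta}),\qquad \mathbb E[z_se_t]=0,\qquad \mathbb E[e_se_t]=V_t\le V_s. \tag{1}$$
If $Z_1$ is centered Gaussian and $n\ge2$, the usual inverse-Wishart calculation gives $\overline R_{\rm C}=V_1(m-1)/(n-1)$.

## 3 Efficiency of learning with privileged time series

### 3.1 The size of the gap for known representations

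Define an upper triangular matrix $U$ by
$$u_{st}=\frac{m-d}{m-d\rho_{st}},\qquad s\le t .$$
Since $u_{tt}=1$, the renewal equation
$$\sum_{t=2}^a\pi_t\,u_{ta}=u_{1a}(1-u_{1a}),\qquad a=2,\dots,T, \tag{2}$$
determines $\pi_2,\dots,\pi_T$ in turn.

**Theorem 1.** *Let Assumption 1 hold with $Z_1$ centered Gaussian. Then $\pi_t\ge0$ and $\sum_t\pi_t\le\alpha$. Put*
$$\Lambda=1+\sum_{t<T}(1-\rho_{t,t+1}),\qquad \eta=\sqrt{\frac{\log(m\Lambda)}{m-d}} .$$
*If $\eta$ is below an absolute constant, then*
$$\overline R_{\rm C}-\overline R_{\rm P}=(1+O(\eta))\,\frac{m}{m-d}\sum_{t=2}^T\pi_tV_t+O(V_1m^{-2}). \tag{3}$$
*All implied constants are absolute.*

*Proof sketch.* LuPTS discards one training residual at each step. A reflection symmetry shows that these residuals contribute orthogonally, both to the risk gap and to the OLS training error at every earlier time. Gaussian integration by parts evaluates each contribution. Eliminating the unknown residual norms gives (2). The full proof is in Appendix A. ∎

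**Remarks.** No stability or conditioning of the dynamics is required. We always have $\Lambda\le T$, and $\Lambda$ stays bounded under the dense sampling of Section 3.2.

For $T=2$, the main term of (3) is
$$\frac{\alpha(1-\rho_{12})}{(1-\alpha\rho_{12})^2}\,\mathrm{Var}(w_Y).$$
This is *increasing* in $\alpha$. For every $T$, the supremum is approached at the threshold.

**Corollary 1.** *In Theorem 1, suppose that $\rho_{t,t+1}\le1-c$ for some $c>0$ and all $t$. For every $\alpha<1$, the main term of (3) is at most*
$$G_{\max}=\sum_{t=2}^T\frac{V_t}{1-\rho_{1t}} .$$
*If $T$ and $c$ are fixed, $V_1$ is bounded, $d/m\to1$ and $(m-d)/\log m\to\infty$, then $\overline R_{\rm C}-\overline R_{\rm P}=G_{\max}+o(1)$.*

*Proof.* Positivity and (2) give
$$\frac{\pi_t}{\varepsilon}\le\frac{u_{1t}(1-u_{1t})}{\varepsilon}=\frac{\alpha(1-\rho_{1t})}{(1-\alpha\rho_{1t})^2}\le\frac1{1-\rho_{1t}} .$$
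For $s<t$ we have $u_{st}=\varepsilon/(1-\rho_{st})+O(\varepsilon^2)$. Hence (2) gives $\pi_t=\varepsilon/(1-\rho_{1t})+O(\varepsilon^2)$. ∎

Thus the gap does not fade as $d/m\to1$, although the predictors are identical at $d=m$. For fixed $T$ it is only the relative advantage that disappears, because both risks diverge.

### 3.2 Dense sampling near the threshold

If a fixed horizon is sampled at $T$ points, then typically $1-\rho_{1t}\asymp (t-1)/T$ and $G_{\max}\asymp V_1T\log T$. This suggests that frequent observation might offset the divergence of the classical risk. We now determine how far it does.

**Assumption 2 (Fixed horizon).** With $\tau_t=(t-1)/T$, we have $\rho_{st}=\varrho(\tau_s,\tau_t)$. The function $\varrho$ is $C^2$ on $\{0\le x\le x'\le1\}$, has first and second derivatives bounded by $L$, and satisfies $\varrho(x,x)=1$. Moreover, $\gamma:=-\partial_2\varrho(0,0)\ge1/L$, $V_1>0$, and $V_t\ge(1-L\tau_t)V_1$.

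Stationarity is not required. For example, $Z_1\sim\mathcal N(0,I)$, $A_t=I$ and noise covariance $(\gamma/T)I$ give $\varrho(x,x')=(1+\gamma x)/(1+\gamma x')$.

**Theorem 2.** *Consider problems satisfying Assumptions 1 and 2 with a common $L$ and centered Gaussian $Z_1$. Let $T\to\infty$, $d/m\to1$ and $(m-d)/\log^3m\to\infty$. Put*
$$\mu=\frac{(m-d)T}{\gamma d},\qquad \ell=\log\frac{T}{1+\mu},\qquad \psi(\mu)=\sum_{j\ge0}\Big(\frac{\mu}{\mu+j}\Big)^2 .$$
*Then*
$$\frac{\overline R_{\rm P}}{\overline R_{\rm C}}=(1+o(1))\,\frac{\psi(\mu)}{1+\mu\ell}. \tag{4}$$
*In particular:*

1. *If $\mu\log T\to\lambda\in[0,\infty)$, then $\overline R_{\rm P}/\overline R_{\rm C}\to1/(1+\lambda)$.*
2. *If $\mu\to\infty$, at any speed, then*
$$\overline R_{\rm P}=(1+o(1))\,\frac{V_1\,m}{(m-d)\log\frac{m}{m-d}} .$$

*Proof sketch.* The kernel $u_{t,t+j}$ decays like $1/j$, as does the return probability of a planar random walk. Summing (2) and using $\pi_t\ge0$ shows that the risk ratio is asymptotic to $\sum_au_{1a}^2/\sum_au_{1a}$. The full proof is in Appendix B. ∎

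**Remarks.** The relative advantage of LuPTS can be unbounded near the threshold, but its risk still diverges. Time points beyond $T\gg m/(m-d)$ bring no further first-order gain.

No other unbiased learner does better. Nondegenerate centered Gaussian Markov chains $(Z_1,\dots,Z_T,Y)$ form a regular exponential family. Its complete sufficient statistic consists of the Gram matrices of consecutive pairs. LuPTS is unbiased and is a function of this statistic. By the Lehmann–Scheffé theorem, it has the least risk among all learners that are unbiased over this family.

### 3.3 Non-Gaussian and misspecified representations

We now drop Gaussianity and allow an arbitrary representation.

**Assumption 3 (Concentrated features).** The length $T$ is fixed, $m\to\infty$, and $d/m\to\alpha_0\in(0,1)$. For a constant $L$, we have $\mathbb EY^4\le L$, and the stacked vector $z=(z_1,\dots,z_T)$ satisfies $\mathrm{Var}(z^\top Bz)\le L\|B\|_F^2$ for every matrix $B$.

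By the Gaussian Poincaré inequality, the last condition holds if $z$ is an $O(1)$-Lipschitz function of a standard Gaussian vector. This covers ReLU or Fourier features of Lipschitz observations of a Gaussian trajectory. For that example, the trajectory covariance, the weight matrix and the inverse second-moment matrices of the features should have bounded norm.

**Theorem 3.** *Let Assumption 3 hold. There are deterministic $\bar\theta_1$ and $\Omega_{11}$, given by the triangular equations (13)–(14), such that*
$$R(\hat\theta_{\rm P})=\Omega_{11}+o_P(1),\qquad v^\top(\hat\theta_{\rm P}-\bar\theta_1)=o_P(1)$$
*for every deterministic bounded $v$. Moreover:*

*(a) Under Assumption 1, $\;R(\hat\theta_{\rm C})-R(\hat\theta_{\rm P})=\varepsilon^{-1}\sum_{t\ge2}\pi_tV_t+o_P(1)$.*

*(b) For any features with $\rho_{st}\le1-c$ whenever $s\ne t$, we have $|\bar\theta_1-\theta_1|=O(\varepsilon)$ and*
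$$R(\hat\theta_{\rm C})-R(\hat\theta_{\rm P})=\sum_{t=2}^T\frac{2\,\mathbb E[e_1e_t]-V_t}{1-\rho_{1t}}+O(\varepsilon)+o_P(1). \tag{5}$$
*The constants in $O(\varepsilon)$ depend only on $T$, $L$ and $c>0$.*

*Proof sketch.* We write all $T$ regressions as one block triangular system and leave out one trajectory at a time. The full proof is in Appendix C. ∎

**Variance and bias near the threshold.** By part (b), the additional squared bias of LuPTS is $O(\varepsilon^2)$, however poor the features are. The sum in (5) is therefore a difference in variance, by which we mean $|\hat\theta_{\rm C}-\theta_1|^2-|\hat\theta_{\rm P}-\bar\theta_1|^2$. Jung and Johansson (2022) observed lower variance for privileged learners in all their experiments. Whenever the sum is nonzero, its sign decides whether this holds for LuPTS near the threshold.

Both signs occur in their model. Under Assumption 1 the sum equals $G_{\max}$. For the other sign, take $T=2$, $Z_1\sim\mathcal N(0,I_{2d})$ and isotropic noise. Let $A_1$ swap the two halves of the state, let $\hat\Phi$ recover only the first half, and let $\beta$ be a unit vector supported on the second half. Then $z_2$ is independent of $(z_1,Y)$, and the sum equals $V_1-1$. It is negative when the total noise variance $V_1$ is below one.

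## 4 Related work

The closest results are the risk identities of Karlsson et al. (2022) and Jung and Johansson (2022). The former paper also writes the gap for $T=2$ as an expectation over random matrices, which Theorem 1 evaluates for Gaussian inputs. Our Lemma 1 applies their idea of mirroring residuals to the time-reversed chain.

Explicit efficiency comparisons are known when the dimension is fixed and the sample size tends to infinity. Guo and Perković (2022) treat recursive least squares in linear causal models. Somalwar et al. (2026) compare single-step and multi-step forecasts. Cheikhi and Russo (2023) compare tabular temporal-difference learning with Monte Carlo estimation, and note that the benefit can vanish when the state representation is too rich. These analyses do not cover dimensions comparable to the sample size.

Double descent for a single regression is analyzed by Hastie et al. (2022), among others. Brellmann et al. (2024) obtain it for regularized least-squares temporal-difference learning with random features. They average over the feature weights, and their threshold is set by the number of visited states.

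The leave-one-out method in Appendix C is standard in random matrix theory; see Bai and Zhou (2008). The renewal estimate in Appendix B follows the approach of Dvoretzky and Erdős (1951) to planar random walk.

## 5 Discussion

We have described how LuPTS passes from dominating least squares to coinciding with it. Its absolute advantage approaches a supremum at the threshold. Its relative advantage is lost in a window of width $1/(T\log T)$ in $d/m$, and dense sampling lowers the peak by a logarithmic factor.

Several cases remain open. Theorem 1 excludes the last $O(\log(m\Lambda))$ dimensions before the threshold. Theorem 3 holds in probability and for fixed $T$, and we do not claim Assumption 3 for many random features of a low-dimensional input. Ridge regularization changes the peak for both learners and requires a separate analysis.

## References

- Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.
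- D. Brellmann, E. Berthier, D. Filliat and G. Frehse. On double descent in reinforcement learning with LSTD and random features. *ICLR*, 2024.
- D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probability Theory and Related Fields*, 2018. arXiv:1509.02231.
- D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023.
- A. Dvoretzky and P. Erdős. Some problems on random walk in space. *Second Berkeley Symposium*, 1951.
- F. R. Guo and E. Perković. Efficient least squares for estimating total effects under linearity and causal sufficiency. *JMLR*, 2022.
- T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.
- B. Jung and F. D. Johansson. Efficient learning of nonlinear prediction models with time-series privileged information. *NeurIPS*, 2022.
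- R. Karlsson, M. Willbo, Z. Hussain, R. G. Krishnan, D. Sontag and F. D. Johansson. Using time-series privileged information for provably efficient learning of prediction models. *AISTATS*, 2022.
- A. Somalwar, B. D. Lee, G. J. Pappas and N. Matni. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.
- V. Vapnik and A. Vashist. A new learning paradigm: learning using privileged information. *Neural Networks*, 2009.

# Appendix

## A Proof of Theorem 1

Constants in this appendix are absolute. Since $\eta$ is small, we may assume $n\ge20$. Define
$$y_{T+1}=\mathbf Y,\qquad y_a=P_ay_{a+1},\qquad \delta_a=Q_ay_{a+1},\qquad \hat\theta_a=\mathbf Z_a^\dagger y_{a+1}.$$
Then $\hat\theta_1=\hat\theta_{\rm P}$. Both $y_a$ and $\delta_a$ are measurable with respect to $\mathcal G_a=\sigma(\mathbf Z_a,\dots,\mathbf Z_T,\mathbf Y)$. For $s<a$, the Gaussian Markov property gives
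$$\mathbf Z_s=\mathbf Z_aC_{as}+\mathbf E, \tag{6}$$
where $\mathbf E$ is independent of $\mathcal G_a$ and has independent $\mathcal N(0,K)$ rows, with $K=I-C_{sa}C_{as}$.

We use three standard facts about the Wishart matrix $S=\mathbf Z_s^\top\mathbf Z_s$. In any fixed orthonormal basis, and for $j\neq k$,
$$(S^{-1})_{jj}\sim\frac1{\chi^2_{n+1}},\qquad \frac{(S^{-2})_{jj}}{(S^{-1})_{jj}^2}\sim1+\frac{\chi^2_{d-1}}{\chi^2_{n+2}},\qquad \frac{(S^{-1})_{jk}^2}{(S^{-1})_{jj}(S^{-1})_{kk}}\sim{\rm Beta}\Big(\frac12,\frac{n+1}2\Big). \tag{7}$$
The two chi-squares in the middle expression are independent. These facts follow by regressing one or two columns on the others. In particular, $\|\operatorname{tr}S^{-1}\|_{L^8}\le Cm$.

**Lemma 1.** *With $\omega_a=(\mathbb E|\delta_a|^4)^{1/2}$,*
$$nV_s=\sum_{a\ge s}\mathbb E|Q_s\delta_a|^2,\qquad \overline R_{\rm C}-\overline R_{\rm P}=\sum_{a\ge2}\mathbb E|\mathbf Z_1^\dagger\delta_a|^2,\qquad \sum_{a\ge s}\omega_a\le Cm^3\Lambda V_s .$$

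*Proof.* Fix $s<a$. The reflection $O=P_a-Q_a$ is $\mathcal G_a$-measurable and fixes $\mathbf Z_a$. By (6), $O\mathbf Z_s$ and $\mathbf Z_s$ have the same conditional law. Also $y_{a+1}=y_a+\delta_a$ and $Oy_{a+1}=y_a-\delta_a$. Hence the laws of $\mathbf Z_s^\dagger(y_a\pm\delta_a)$ and of $|Q_s(y_a\pm\delta_a)|$ do not depend on the sign. The parallelogram identity gives
$$\mathbb E|Q_sy_{a+1}|^2=\mathbb E|Q_sy_a|^2+\mathbb E|Q_s\delta_a|^2,$$
$$\mathbb E|\mathbf Z_s^\dagger y_{a+1}-\theta_s|^2=\mathbb E|\mathbf Z_s^\dagger y_a-\theta_s|^2+\mathbb E|\mathbf Z_s^\dagger\delta_a|^2 .$$
Sum over $a>s$. The first two claims follow from $\mathbb E|Q_s\mathbf Y|^2=nV_s$, $Q_sy_{s+1}=\delta_s$ and $R(\theta)=V_1+|\theta-\theta_1|^2$.

The same symmetry and the triangle inequality give
$$\|\hat\theta_s-\theta_s\|_{L^8}^2\le\|\mathbf Z_s^\dagger\mathbf Y-\theta_s\|_{L^8}^2\le CmV_s .$$
For $a<T$,
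$$\delta_a=Q_a(\mathbf Z_{a+1}\theta_{a+1}-\mathbf Z_a\theta_a)+Q_a(\mathbf Z_{a+1}-\mathbf Z_aC_{a,a+1})(\hat\theta_{a+1}-\theta_{a+1}).$$
The first two expressions in parentheses are Gaussian, with expected squared Frobenius norms $m(V_a-V_{a+1})$ and $md(1-\rho_{a,a+1})$. By Hölder's inequality,
$$\omega_a\le Cm(V_a-V_{a+1})+Cm^3(1-\rho_{a,a+1})V_{a+1}.$$
Finally, $\omega_T\le CmV_T$. Summing proves the last claim. ∎

**Lemma 2.** *For $s<a$, put $u=u_{sa}$ and $\zeta=\omega_a(m\Lambda)^{-10}$. Then*
$$\mathbb E|Q_s\delta_a|^2=(1+O(\eta))\,u\,\mathbb E|\delta_a|^2+O(\zeta),$$
$$\mathbb E|\mathbf Z_s^\dagger\delta_a|^2=(1+O(\eta))\,\frac m{n^2}\,u(1-u)\,\mathbb E|\delta_a|^2+O(m\zeta).$$

*Proof.* Condition on $\mathcal G_a$. The event $\delta_a=0$ contributes nothing, so put $v=\delta_a/|\delta_a|$. Since $\mathbf Z_a^\top v=0$, (6) shows that $\xi=\mathbf Z_s^\top v$ is $\mathcal N(0,K)$ and independent of $(I-vv^\top)\mathbf Z_s$. Write $S=\tilde S+\xi\xi^\top$, where $\tilde S$ is the Gram matrix of $(I-vv^\top)\mathbf Z_s$.

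The matrix $\tilde S$ is invertible almost surely. To see this, use the singular bases of $C_{as}$, with singular values $c_j$. Column $j$ of $(I-vv^\top)\mathbf Z_s$ is then $c_j$ times column $j$ of $\mathbf Z_a$, plus $\sqrt{1-c_j^2}$ times an independent standard Gaussian vector in $v^\perp$. The columns with $c_j=1$ are linearly independent, and the others have densities on $v^\perp$, which has dimension at least $d$.

*Integration by parts.* Let
$$x=S^{-1}\xi=\mathbf Z_s^\dagger v,\qquad q=1-\xi^\top x=|Q_sv|^2 .$$
For fixed $\tilde S$, the Jacobian of $\xi\mapsto x$ is $qS^{-1}-xx^\top$. Apply Stein's identity $\mathbb E[\xi^\top f(\xi)]=\mathbb E\operatorname{tr}(K\,\partial f)$ to $f=x$, and to $f=S^{-1}Bx$ with $B\in\{K,I\}$. These maps are bounded and have bounded derivatives. Conditionally on $\mathcal G_a$, we obtain
$$1=\mathbb E\big[q(1+\operatorname{tr}KS^{-1})-x^\top Kx\big], \tag{8}$$
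$$\mathbb E\big[(1+\operatorname{tr}KS^{-1})\,x^\top Bx\big]=\mathbb E\big[q\operatorname{tr}(KS^{-1}BS^{-1})-2x^\top KS^{-1}Bx\big]. \tag{9}$$

*Concentration.* Put $\kappa=\operatorname{tr}K/n$ and $b=\kappa m/n^2$. Since $\operatorname{tr}K=d(1-\rho_{sa})$, we have $u=1/(1+\kappa)$. Apply (7) in an eigenbasis of $K$, with chi-square tail bounds and a union bound over entries. On an event $\mathcal W$ of probability at least $1-(m\Lambda)^{-48}$,
$$\operatorname{tr}KS^{-1}=(1+O(\eta))\kappa,\qquad \operatorname{tr}KS^{-2}=(1+O(\eta))b,$$
$$\operatorname{tr}(KS^{-1}KS^{-1})\le C(\kappa/n+\eta^2\kappa^2)\le C\eta^2/u^2 .$$

Let $\mathbb E^*[\,\cdot\,]=\mathbb E[\,\cdot\,|\delta_a|^2\mathbf 1_{\mathcal W}]$. Every integrand in (8)–(9) is bounded in absolute value by $C(1+\operatorname{tr}S^{-1})^2$, because $0\le q\le1$ and $|x|^2\le\|S^{-1}\|$. Multiply these identities by $|\delta_a|^2$ and take expectations. By Hölder's inequality, restricting to $\mathcal W$ changes each term by at most $C\omega_am^2\,\mathbb P(\mathcal W^c)^{1/4}\le C\zeta$.

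*Solving the identities.* When $B=K$, the subtracted term in (9) is nonnegative. Hence
$$\mathbb E^*[x^\top Kx]\le C\eta^2\,\mathbb E^*q/u+C\zeta .$$
Substituting in (8) gives $\mathbb E^*q=(1+O(\eta))u\,\mathbb E^*1+O(\zeta)$.

When $B=I$, use
$$2|x^\top KS^{-1}x|\le\frac\eta u|x|^2+\frac u\eta\operatorname{tr}(KS^{-2})\,x^\top Kx .$$
Since $ub/\eta\le Cm$, identity (9) gives
$$\mathbb E^*|x|^2=(1+O(\eta))\,ub\,\mathbb E^*q+O(m\zeta)=(1+O(\eta))\,u^2b\,\mathbb E^*1+O(m\zeta).$$
Now $u^2b=u(1-u)m/n^2$. Removing the restriction to $\mathcal W$ proves both claims. ∎

**Proof of Theorem 1.** Put $\nu_a=\mathbb E|\delta_a|^2/n$ and $V'=U\nu$. Lemmas 1 and 2 give
$$V'_s=(1+O(\eta))V_s\quad\text{for every }s. \tag{10}$$
By (2), $\sum_au_{1a}(1-u_{1a})\nu_a=\sum_t\pi_tV'_t$. The same lemmas therefore give
$$\overline R_{\rm C}-\overline R_{\rm P}=(1+O(\eta))\,\varepsilon^{-1}\sum_t\pi_tV_t'+O(V_1m^{-2}). \tag{11}$$

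To replace $V'$ by $V$, we need $\pi_t\ge0$. Fix $b\le T$. Form a new system from $k$ independent copies of $(z_1,\dots,z_b)$, with an independent $\mathcal N(0,1)$ outcome, and take $km$ samples. This leaves $\alpha$, the $\rho_{st}$ and $\pi_2,\dots,\pi_b$ unchanged. Every $V_t$ equals one, and $\eta\to0$ as $k\to\infty$. By (10)–(11),
$$\varepsilon^{-1}\sum_{t=2}^b\pi_t=\lim_{k\to\infty}\Big(\mathbb E\|\mathbf Z_1^\dagger\|_F^2-\mathbb E\|\mathbf Z_1^\dagger P_2\cdots P_b\|_F^2\Big).$$
Multiplying by a projection cannot increase the Frobenius norm. The right side is therefore nondecreasing in $b$, and it vanishes at $b=1$. It is also at most $\lim_k kd/(kn-1)=\alpha/\varepsilon$. Thus $\pi_t\ge0$ and $\sum_t\pi_t\le\alpha$, whatever the original value of $\eta$. Now (10)–(11) imply (3). ∎

## B Proof of Theorem 2

Constants may now depend on $L$. We have $\mu=\varepsilon T/(\alpha\gamma)$, $\ell\to\infty$ and $\ell\le\log(L/\varepsilon)\le\log(Lm)$. Also $\Lambda=O(1)$, so $\eta=o(1/\ell)$. Theorem 1 gives
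$$\overline R_{\rm P}/\overline R_{\rm C}=r+o(1/\ell),\qquad r=1-\sum_{t=2}^T\pi_tV_t/V_1 .$$

**The kernel.** Taylor's theorem gives $1-\rho_{1,1+j}=\gamma j/T+O(j^2/T^2)$. Together with the monotonicity in (1), this implies $1-\rho_{1,1+j}\ge cj/T$ for $j<T$. Consequently,
$$u_{1,1+j}\le\frac{C\mu}{\mu+j},\qquad u_{1,1+j}=\frac{\mu}{\mu+j}+O(\varepsilon).$$
Let $N_t=\sum_{a=t}^Tu_{ta}$. Since $\psi(\mu)\ge\max(1,\mu)$ and $\varepsilon\ell\to0$,
$$N_1=1+\mu(\ell+O(1)),\qquad \sum_{a\le T}u_{1a}^2=\psi(\mu)+O(\varepsilon N_1+\mu^2/T)=(1+o(1))\psi(\mu).$$
In particular $\psi(\mu)/N_1\ge c/\ell$. It suffices to prove that $r\sim\psi(\mu)/N_1$.

**Early times.** Let $t_0=\lceil T/\ell^2\rceil$ and $\sigma=1-\sum_{t\le t_0}\pi_t>0$. Because $\varrho(x,x)=1$,
$$|\varrho(x,x+h)-\varrho(0,h)|\le Cxh .$$
For $t\le t_0$, this gives $u_{t,t+j}=(1+O(\ell^{-2}))u_{1,1+j}$. The last $t-1$ terms of $N_1$ are its smallest, so they sum to at most $N_1\ell^{-2}$. Hence
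$$N_t=(1+O(\ell^{-2}))N_1,\qquad V_t=(1+O(\ell^{-2}))V_1\qquad(t\le t_0).$$

**Late times.** Extend the chain to length $2T$. For $t\ge T$, let $z_{t+1}$ be $e^{-1/(2T)}z_t$ plus independent Gaussian noise that keeps the covariance equal to $I$. This leaves $\pi_2,\dots,\pi_T$ unchanged, and the new weights are nonnegative by Theorem 1.

Since $u_{ta}\ge u_{1a}$, equation (2) gives $\sum_{t_0<t\le a}\pi_tu_{ta}\le\sigma u_{1a}$ for $a>t_0$. Summing over $t_0<a\le2T$ yields
$$\sum_{t_0<t\le T}\pi_t\sum_{a=t}^{2T}u_{ta}\le C\sigma\mu\log\ell=o(\sigma N_1).$$
The inner sum is at least $N_t$. It is also at least $cN_1$, because $1-\rho_{t,t+j}\le Cj/T$ in the extended chain. Therefore
$$\sum_{t_0<t\le T}\pi_tN_t=o(\sigma N_1),\qquad \sum_{t_0<t\le T}\pi_t=o(\sigma).$$

**Conclusion.** Summing (2) over $a\le T$ gives
$$\frac1{N_1}\sum_{a\le T}u_{1a}^2=1-\sum_{t\le T}\pi_t\frac{N_t}{N_1}=(1+o(1))\sigma+O(\ell^{-2}).$$
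Since $0\le V_t\le V_1$, we likewise have $r=(1+o(1))\sigma+O(\ell^{-2})$. The left side of the display is at least $c/\ell$, so it is asymptotic to $r$. This proves (4).

In case 1, $\mu\to0$, so $\psi(\mu)\to1$ and $\mu\ell\to\lambda$. In case 2, $\psi(\mu)\sim\mu$ and $\ell\sim\log(1/\varepsilon)$. ∎

## C Proof of Theorem 3

### C.1 The deterministic equations

Let $F=\operatorname{diag}(z_1,\dots,z_T)\in\mathbb R^{Td\times T}$. For $\vartheta\in\mathbb R^{Td}$, put $r(\vartheta)=Y\mathbf 1-F^\top\vartheta$. Let $D$ be the $T\times T$ matrix with $1$ on the diagonal, $-1$ just above it, and zeros elsewhere. The stacked coefficients $\hat\theta=(\hat\theta_1,\dots,\hat\theta_T)$ of Appendix A solve
$$\sum_{i=1}^mF_iD\,r_i(\hat\theta)=0 .$$

Define $\mathcal H(M)=\mathbb E[FMF^\top]$, which has blocks $M_{st}C_{st}$, and $\mathcal S(B)=\mathbb E[F^\top BF]$, which has entries $\operatorname{tr}(B_{st}C_{ts})$. These maps satisfy $\operatorname{tr}(M\mathcal S(B))=\operatorname{tr}(\mathcal H(M)B)$. Consider the following equation for an invertible upper triangular $M$:
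$$M^{-1}=D^{-1}+\tfrac1m\mathcal S(\mathcal H(M)^{-1}). \tag{12}$$
Its diagonal gives $M_{tt}=\varepsilon$. Write $M=\varepsilon(I-p)$ and expand both inverses. For $s<t$ we obtain
$$\sum_{s=t_0<\dots<t_k=t}p_{t_0t_1}\cdots p_{t_{k-1}t_k}\Big[1-\tfrac1m\operatorname{tr}(C_{t_0t_1}\cdots C_{t_{k-1}t_k}C_{ts})\Big]=\varepsilon . \tag{13}$$
The coefficient of $p_{st}$ is $1-\alpha\rho_{st}\ge\varepsilon$. By induction on $t-s$, the solution exists, is unique, and is stable under $o(1)$ errors in (12).

Put $H=\mathcal H(M)$, $J=H^{-1}FM$ and $\bar\theta=\mathbb E[J\mathbf 1Y]$. Then $\mathbb E[FMr(\vartheta)]=-H(\vartheta-\bar\theta)$. The blocks of $J$ satisfy $J_{ss}=z_s$ and $J_{sa}=0$ for $a<s$. With $\bar\Omega=\mathbb E[r(\bar\theta)r(\bar\theta)^\top]$, define $\Omega$ by $\Omega=\bar\Omega+\frac1m\mathcal S(\mathbb E[J\Omega J^\top])$. Entrywise, this reads
$$\Omega_{st}=\bar\Omega_{st}+\sum_{a\ge s,\,b\ge t}c_{st}^{ab}\,\Omega_{ab},\qquad c_{st}^{ab}=\tfrac1m\mathbb E[J_{sa}^\top C_{st}J_{tb}]. \tag{14}$$
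Since $c_{st}^{st}=\alpha\rho_{st}$, this triangular system also has a unique and stable solution.

### C.2 Convergence

**Step 1: smallest eigenvalues.** We use two published results on Gram matrices of centered isotropic vectors $x\in\mathbb R^d$, when $d/m\to\alpha_0\in(0,1)$.

- Suppose that the squared one-dimensional marginals are uniformly integrable, and that $\mathbb P(|Px|^2\ge k+o(k))=o(1)$ as $k\to\infty$, uniformly over projections $P$ of rank $k$. Then $\liminf\mathbb E\lambda_{\min}/m\ge(1-\sqrt{\alpha_0})^2$ (Chafaï and Tikhomirov, 2018, Theorem 1.5).
- Suppose that $\mathrm{Var}(x^\top Bx)=o(d^2)$ for matrices $B$ of bounded norm. Then the Marchenko–Pastur law holds (Bai and Zhou, 2008). In particular, $\lambda_{\min}/m\le(1-\sqrt{\alpha_0})^2+o_P(1)$.

Multiplying $z_t$ by an independent sign centers it without changing its Gram matrix. Assumption 3 gives $\mathbb E(v^\top z)^4\le C|v|^4$, and Chebyshev's inequality gives the projection condition. The variable $\lambda_{\min}/m$ is bounded by a diagonal entry of the normalized Gram matrix, so it is uniformly integrable. The two results thus give $\lambda_{\min}/m\to(1-\sqrt{\alpha_0})^2$ in probability.

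Split the sample into a fixed number $k$ of nearly equal blocks, where $\alpha_0<1-2/k$. Apply this limit with each pair of blocks removed. We obtain $c_0>0$ and an event $\mathcal E$ of probability tending to one on which every Gram matrix is at least $c_0mI$, even after removal of any two samples.

**Step 2: leaving samples out.** For a set $\mathcal I$ of at most two indices, let $G^{\mathcal I}=(\sum_{j\notin\mathcal I}F_jDF_j^\top)^{-1}$, and let $\theta^{\mathcal I}$ be the corresponding estimate. Set both to zero unless all Gram matrices of that subsample are at least $c_0mI$. Write $G=G^\emptyset$. The identities below hold on $\mathcal E$, while the moment bounds hold unconditionally.

The symmetric part of $D$ is positive definite. Hence $\|G^{\mathcal I}\|\le C/m$, and $G^{\mathcal I}$ has positive semidefinite symmetric part. The projection formula for LuPTS gives $|\theta^{\mathcal I}|^2\le C|\mathbf Y|^2/m$. Thus $|\theta^{\mathcal I}|^4$ is uniformly integrable.

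Put $r_i=r_i(\theta^i)$, so that $\mathbb E|r_i|^4\le C$. Put also
$$M_i=(D^{-1}+F_i^\top G^iF_i)^{-1},\qquad \hat M=(D^{-1}+\mathcal S(G))^{-1}.$$
Both matrices have norm at most 2, since the symmetric part of $D^{-1}$ is at least $I/2$. The Woodbury identity gives
$$G=G^i-G^iF_iM_iF_i^\top G^i,\qquad DF_i^\top G=M_iF_i^\top G^i,$$
$$\hat\theta=\theta^i+G^iF_iM_ir_i,\qquad \sum_iF_iM_ir_i=0. \tag{15}$$

The nuclear norm of $G-G^i$ is at most $C\|F_i\|^2/m^2$, and $\mathbb E\|F_i\|^4\le Cm^2$. Also $\|G^i\|_F^2\le C/m$. For bounded deterministic $B$ and $B'$, Assumption 3 therefore gives
$$\frac1m\sum_i\|F_i^\top BG^iB'F_i-\mathcal S(BGB')\|^2=o_P(1). \tag{16}$$
In particular, $\frac1m\sum_i\|M_i-\hat M\|^2=o_P(1)$.

**Step 3: identifying $M$.** For bounded deterministic $B$,
$$\tfrac1m\operatorname{tr}B=\tfrac1m\sum_i\operatorname{tr}(M_iF_i^\top G^iBF_i)=\operatorname{tr}(GB\,\mathcal H(\hat M))+o_P(1).$$
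The matrix $\hat M$ is triangular with bounded inverse. Hence $\mathcal H(\hat M)^{-1}$ is a linear combination of a fixed number of bounded deterministic matrices, with bounded random coefficients. We may thus replace $B$ by $B\mathcal H(\hat M)^{-1}$, which gives $\operatorname{tr}(GB)=\frac1m\operatorname{tr}(\mathcal H(\hat M)^{-1}B)+o_P(1)$. So $\hat M$ solves (12) up to $o_P(1)$. By stability,
$$\hat M=M+o_P(1),\qquad \operatorname{tr}(GB)=\tfrac1m\operatorname{tr}(H^{-1}B)+o_P(1). \tag{17}$$

**Step 4: a law of large numbers.** Let $v(\vartheta)$ be a deterministic affine map with coefficients of bounded norm. Put $g(\vartheta)=(F^\top v(\vartheta),r(\vartheta))\in\mathbb R^{2T}$ and $\Sigma(\vartheta)=\mathbb E[g(\vartheta)g(\vartheta)^\top]$. We claim that
$$\frac1m\sum_ig_i(\theta^i)g_i(\theta^i)^\top=\Sigma(\hat\theta)+o_P(1). \tag{18}$$

Let $\chi_i(\vartheta)$ be a fixed entry of $g_i(\vartheta)g_i(\vartheta)^\top-\Sigma(\vartheta)$. Then $\mathbb E\chi_i(\theta^i)^2\le C$. Conditioning on all samples but the second shows that $\mathbb E[\chi_1(\theta^{12})\chi_2(\theta^2)]=0$. By Cauchy–Schwarz,
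$$|\mathbb E[\chi_1(\theta^1)\chi_2(\theta^2)]|\le C\,\big\||\theta^1-\theta^{12}|\,(1+|\theta^1|+|\theta^{12}|)\big\|_{L^2}.$$
The right side tends to zero, because (15) applied without sample 1 gives $|\theta^1-\theta^{12}|=O_P(m^{-1/2})$, and the fourth powers are uniformly integrable. By exchangeability, $\frac1m\sum_i\chi_i(\theta^i)\to0$ in $L^2$. Finally, $\frac1m\sum_i|\theta^i-\hat\theta|^2=O_P(1/m)$ lets us replace $\Sigma(\theta^i)$ by $\Sigma(\hat\theta)$. This proves (18).

**Step 5: the risk.** Let $\Delta=\hat\theta-\bar\theta$. Let $\hat\Omega$ be $\mathbb E[r(\vartheta)r(\vartheta)^\top]$ evaluated at $\vartheta=\hat\theta$, so that $R(\hat\theta_{\rm P})=\hat\Omega_{11}$. In the averages below, (16)–(17) and the fourth-moment bounds allow us to replace $M_i$ by $M$.

Multiply the last identity of (15) by $v^\top/m$, for bounded deterministic $v$. By (18), $v^\top H\Delta=o_P(1)$. Since $H^{-1}$ is bounded, every bounded deterministic linear functional of $\Delta$ is $o_P(1)$. Consequently,
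$$\hat\Omega=\bar\Omega+\mathcal S(\Delta\Delta^\top)+o_P(1).$$

Next multiply the same identity by $(B\Delta)^\top/m$, and substitute $\Delta=(\theta^i-\bar\theta)+G^iF_iM_ir_i$ in term $i$. By (16)–(18),
$$0=-(B\Delta)^\top H\Delta+\tfrac1m\operatorname{tr}\big(BH^{-1}\mathcal H(M\hat\Omega M^\top)\big)+o_P(1).$$
Replacing $B$ by $H^{-\top}B$ gives
$$\Delta^\top B\Delta=\tfrac1m\operatorname{tr}\big(BH^{-1}\mathcal H(M\hat\Omega M^\top)H^{-\top}\big)+o_P(1).$$
Thus $\hat\Omega$ solves (14) up to $o_P(1)$, and so $\hat\Omega=\Omega+o_P(1)$. This proves the first assertion of the theorem. The case $T=1$ gives $R(\hat\theta_{\rm C})=V_1/\varepsilon+o_P(1)$.

### C.3 Proof of part (a)

By (1), every trace in (13) equals $d\rho_{st}$. Hence $(I-p)^{-1}=U$. The map $\mathcal H$ is multiplicative on upper triangular matrices, so $J=\mathcal H(U)FU^{-1}$. Also by (1), $\bar\theta=(\theta_1,\dots,\theta_T)$ and $\bar\Omega_{st}=V_{\max(s,t)}$.

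Let $\nu=U^{-1}V$. We check that $\Omega=\varepsilon^{-1}U\operatorname{diag}(\nu)U^\top$ solves (14). For $s\le t$,
$$\Big(\Omega-\tfrac1m\mathcal S(\mathbb E[J\Omega J^\top])\Big)_{st}=\varepsilon^{-1}\sum_{a\ge t}u_{sa}(1-\alpha\rho_{sa})u_{ta}\nu_a=\sum_{a\ge t}u_{ta}\nu_a=V_t .$$
The remaining entries follow by symmetry. By (2), $\varepsilon\Omega_{11}=\sum_au_{1a}^2\nu_a=V_1-\sum_t\pi_tV_t$. ∎

### C.4 Proof of part (b)

Induction in (13) gives $p_{st}=\varepsilon/(1-\rho_{st})+O(\varepsilon^2)$. Since $J=(I-\mathcal H(p))^{-1}F(I-p)$, for $a>s$ we have
$$J_{sa}=p_{sa}(C_{sa}z_a-z_s)+O_{L^2}(\varepsilon^2\sqrt d). \tag{19}$$

Let $\theta=(\theta_1,\dots,\theta_T)$. Because $\mathbb E[Fr(\theta)]=0$,
$$\bar\theta-\theta=-(I-\mathcal H(p))^{-1}\mathbb E[Fp\,r(\theta)]=O(\varepsilon).$$
It follows that $\bar\Omega_{st}=\mathbb E[e_se_t]+O(\varepsilon)$ and $\bar\Omega_{11}=V_1+O(\varepsilon^2)$.

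By (19), $c_{st}^{ab}$ is $O(\varepsilon)$ if one of the inequalities $a\ge s$, $b\ge t$ is strict, and $O(\varepsilon^2)$ if both are. Backward induction in (14) gives
$$\Omega_{st}=O(1)\quad(s\ne t),\qquad \Omega_{tt}=V_t/\varepsilon+O(1).$$

For $t>1$ we have $\mathbb E[(C_{1t}z_t-z_1)^\top C_{1t}z_t]=0$, so $c_{1t}^{tt}=O(\varepsilon^2)$. The $(1,t)$ equation of (14) then gives
$$\Omega_{1t}=\frac{\mathbb E[e_1e_t]}{1-\rho_{1t}}+O(\varepsilon).$$

Finally, (19) gives
$$c_{11}^{1t}=c_{11}^{t1}=-\varepsilon+O(\varepsilon^2),\qquad c_{11}^{tt}=\frac{\varepsilon^2}{1-\rho_{1t}}+O(\varepsilon^3).$$
The $(1,1)$ equation becomes
$$\varepsilon\Omega_{11}=V_1+\varepsilon\sum_{t\ge2}\frac{V_t-2\,\mathbb E[e_1e_t]}{1-\rho_{1t}}+O(\varepsilon^2).$$
Dividing by $\varepsilon$ and subtracting from $R(\hat\theta_{\rm C})=V_1/\varepsilon+o_P(1)$ proves (5). ∎
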